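\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem*{case*}{Case}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bt}{\boldsymbol{\theta}}

\title{Detuning: Exact Limits of Dominant-Strategy Fee Mechanisms with Imperfectly Informed Brokers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Resonance mechanism of Bahrani and Durvasula clears heterogeneous markets for computation efficiently, on the assumption that its brokers know every valuation and cost exactly. We determine what any mechanism can guarantee when this assumption fails for a few agents. Suppose that the types of $k\ge2$ agents are known only through independent distributions, and that the optimal welfare is always zero or in $[1,H]$. We consider randomized mechanisms that are dominant-strategy incentive compatible and ex post individually rational for users and nodes.

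If no outcome may run a deficit, the best worst-case fraction of the expected optimal welfare is exactly $\min\{1,(\frac{k}{(k-1)H})^{k-1}\}$, and a mechanism that ignores the distributions attains it. If brokers may cover deficits as long as they break even in expectation, we again find the exact fraction. For fixed $k$ it is asymptotic to $e(k-1)\ln H/H^{k-1}$. Both impossibility results hold when all valuations are known, every transaction is replicated on $k$ nodes, and every cost is known up to a factor arbitrarily close to one. The case $k=2$ shows that the recent guarantee of half the gains from trade for Bayesian mechanisms has no dominant-strategy analogue when both traders have arbitrary multi-dimensional types.
\end{abstract}

\section{Introduction}

A network that sells specialized computation has to decide which nodes run which transactions, and at what prices. Bahrani and Durvasula~\cite{resonance} study this problem with arbitrary node costs, arbitrary validity constraints, and transactions that may need several nodes at once. Their mechanism, Resonance, lets competing brokers propose allocations and individual prices. Its truthful pure equilibria are efficient. It is also \emph{DSIC barring brokers}: once the brokers' actions are fixed at a suitable equilibrium, honesty is a dominant strategy for users and nodes.

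These results assume that brokers know every type exactly. In practice a broker has a statistical model of a node's costs. By the theorem of Myerson and Satterthwaite~\cite{MS}, some welfare must then be lost, and Mailath and Postlewaite~\cite{MP} show that the loss can be severe when many parties have to agree. One could still hope that a better broker protocol loses little when only two or three nodes are uncertain.

The literature on gains from trade suggests how such a protocol might work. If the budget must balance at every profile, dominant strategies are very restrictive. Exact balance essentially forces posted prices~\cite{HR}, which guarantee no constant fraction of the gains from trade~\cite{BD}, and Babaioff, Nisan and Shaulker~\cite{BNS} show that burning money does not restore a constant. A broker, however, can take a loss on one block and recover it on another. With balance only in expectation, Bayesian mechanisms obtain a constant fraction in bilateral trade~\cite{DMSW}, and Liu, Qin, Ren and Wang~\cite{LQRW} show that the right constant is $1/2$. This guarantee has been extended to matching markets~\cite{BLWZ,LQW}, and by Bergemann, Cai, Wang, Wu and Xu~\cite{BCWWX} to multi-dimensional markets with independent agents.

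In one-dimensional bilateral trade, the same half is available in dominant strategies, because the optimal rule can be taken to be monotone in each report~\cite{LQRW,GGKMS}. With multi-dimensional types the two incentive notions are known to differ~\cite{GGKMS,Yao}. We are not aware of an earlier result that rules out a constant guarantee in dominant strategies for two independent agents under expected budget balance. This paper rules one out in the setting of Resonance, and finds the exact guarantee for every number of uncertain agents.

\subsection{Summary of Results}

We keep the model of~\cite{resonance} and change only what brokers know. All types are known except those of $k$ agents, which are drawn independently from known distributions. The \emph{spread} $H$ bounds the ratio between the largest and smallest positive values of the optimal welfare. A mechanism may be randomized and may be tailored to the distributions. We ask for three properties, stated informally here:
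\begin{enumerate}
\item \emph{Incentive Compatibility:} Honesty is a dominant strategy for users and nodes.
\item \emph{Individual Rationality:} An honest user or node has non-negative utility at every type profile.
\item \emph{Budget-Balance:} There is no deficit, either \emph{pointwise} or \emph{in expectation}.
\end{enumerate}
Full efficiency is possible for $k=1$. For $k\ge2$ it can be guaranteed if and only if $H\le k/(k-1)$. Beyond this threshold, the best worst-case fraction of the expected optimal welfare is as follows.

\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcl}
Budget-balance & Best guarantee & \\ \hline
Pointwise & $\left(\dfrac{k}{(k-1)H}\right)^{k-1}$ & Theorem~\ref{thm:point}\\
In expectation & $\dfrac1{\Gamma_k(H)}\sim\dfrac{e(k-1)\ln H}{H^{k-1}}$ & Theorem~\ref{thm:exp}
\end{tabular}
\end{center}

The function $\Gamma_k$ is given in~\eqref{eq:gamma}, and the asymptotics are for fixed $k$ as $H\to\infty$. For example, with three uncertain nodes and $H=100$, no mechanism guarantees even $0.25\%$ of the optimum under either budget constraint.

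Both values are attained by Groves mechanisms~\cite{Groves} with a random reserve on total welfare. The first ignores the distributions. The second uses only the distribution of the optimal welfare. Neither needs independence. In the worst case, therefore, independence and all other distributional information about the uncertain agents are of no use.

The main work is the construction of the hard markets. We arrange classes of type profiles in a $k$-ary tree, so that from each internal class each of the $k$ nodes can misreport its way to a different child. The mechanism then has to pay all $k$ nodes for their information at every level. Correlated distributions can place their mass on such hand-picked profiles, as in the lower bounds of Dobzinski and Shaulker~\cite{DS}. Under independence, every combination of the chosen types also occurs, and the unintended combinations could finance the mechanism. Our construction realizes the tree, with arbitrary relative probabilities, so that no profile outside it has positive welfare. The final step adds up incentive constraints along paths, in the manner of the flows of Cai, Devanur and Weinberg~\cite{CDW}.

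\section{The Heterogeneous Setting with Uncertain Agents}\label{sec:model}

The first two paragraphs recall the model of~\cite{resonance}. We write $[k]=\{1,\dots,k\}$.

\paragraph{Agents, Allocations and Routings.}
There are finite sets $T$ of transactions, identified with their users, and $N$ of nodes. The type of a user $t$ is a valuation $v_t\ge0$. The type of a node $n$ is a cost function $c_n:2^T\to\mathbb R_{\ge0}$ with $c_n(\emptyset)=0$. An allocation $\alpha:T\to2^N$ gives node $n$ the bundle $\alpha^{-1}(n)=\{t:n\in\alpha(t)\}$. An arbitrary set $V$ of allocations, containing the empty one, is declared valid. A \emph{routing} consists of a valid allocation, payments $\pi(t)\ge0$ by users, and payments $\phi(n)\ge0$ to nodes. Its \emph{margin} is $\sum_t\pi(t)-\sum_n\phi(n)$. The empty routing allocates nothing and has no payments.

\paragraph{Utilities and Welfare.}
User $t$ has utility $v_t\mathbf 1[\alpha(t)\ne\emptyset]-\pi(t)$, and node $n$ has utility $\phi(n)-c_n(\alpha^{-1}(n))$. At a type profile $\bt$, the welfare of an allocation and the optimal welfare are
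\[
\W(\alpha\mid\bt):=\sum_{t:\,\alpha(t)\ne\emptyset}v_t-\sum_{n\in N}c_n(\alpha^{-1}(n)),
\qquad
\OPT(\bt):=\max_{\alpha\in V}\W(\alpha\mid\bt).
\]
The \emph{surplus} of a routing is the total utility of users and nodes, so welfare equals surplus plus margin. We measure efficiency by welfare. Our impossibility results therefore apply to surplus as well.

\paragraph{What Brokers Know.}
A \emph{market} specifies $T$, $N$, $V$ and, for each agent $a\in T\cup N$, a distribution of types with finite support $\Theta_a$. Types are independent across agents. The costs of one node for different transactions may be correlated. Agent $a$ is \emph{known} if $|\Theta_a|=1$ and \emph{uncertain} otherwise. Brokers know the market, but not the realized profile in $\Theta:=\prod_a\Theta_a$.

\paragraph{Spread.}
A market has \emph{spread at most $H$} if $\OPT(\bt)\in\{0\}\cup[1,H]$ for every $\bt\in\Theta$. The lower endpoint only fixes the unit of money. We always assume that $\E[\OPT]>0$.

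\section{Properties Required of a Mechanism}\label{sec:properties}

A \emph{mechanism} for a market maps each reported profile in $\Theta$ to a lottery over routings. When the types are $\bt$ and everyone is honest, we write $U_a(\bt)$ for the utility of $a$ and $W(\bt)$ for the welfare, both averaged over the lottery. The \emph{efficiency} of the mechanism is $\E[W]/\E[\OPT]$.

\begin{definition}
A mechanism is
\begin{itemize}
\item \emph{dominant-strategy incentive compatible (DSIC)} if, for every $\bt\in\Theta$ and every agent $a$, no report in $\Theta_a$ gives type $\theta_a$ expected utility above $U_a(\bt)$ against the reports $\bt_{-a}$;
\item \emph{individually rational (IR)} if $U_a(\bt)\ge0$ for all $a$ and all $\bt\in\Theta$;
\item \emph{pointwise budget-balanced} if every routing that it outputs has non-negative margin;
\item \emph{budget-balanced in expectation} if its margin under honest reports is non-negative on average over the types and the lottery.
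\end{itemize}
\end{definition}

Restricting reports to $\Theta_a$ only strengthens the impossibility results.

\paragraph{Broker Protocols.}
Take any protocol in which users and nodes report types, any number of brokers take arbitrary actions, and the outcome is a routing together with transfers to brokers that sum to at most its margin. Fixing the brokers' actions $\boldsymbol\sigma$ gives a mechanism. The first condition of ``DSIC barring $B$'' \cite[Definition~5.3]{resonance} says that this mechanism is DSIC. In~\cite{resonance}, $\boldsymbol\sigma$ may depend on the realized types. Here it may depend only on the market.

If transfers to brokers are never negative, as in Resonance, the mechanism is pointwise budget-balanced. If they can be negative but the brokers at least break even on average, it is budget-balanced in expectation. The following impossibility results thus cover every such protocol that is DSIC and IR given $\boldsymbol\sigma$, whatever its computational cost.

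For $k\ge2$ and $H\ge1$, put $\tau:=k/(k-1)$ and
\begin{equation}\label{eq:gamma}
\Gamma_k(H):=\max_{0\le\beta\le1}\;(1-\beta)\left(1+k\beta\int_1^H y^{k\beta-2}\,dy\right).
\end{equation}

\begin{theorem}[Pointwise budget-balance]\label{thm:point}
Let $k\ge2$, $H\ge1$ and $\rho=\min\{1,(\tau/H)^{k-1}\}$.
\begin{itemize}
\item Every market with at most $k$ uncertain agents and spread at most $H$ has a DSIC, IR, pointwise budget-balanced mechanism with efficiency at least $\rho$.
\item For every $\epsilon>0$, there is such a market in which every such mechanism has efficiency at most $\rho+\epsilon$.
\end{itemize}
\end{theorem}

\begin{theorem}[Budget-balance in expectation]\label{thm:exp}
Let $k\ge2$ and $H\ge1$.
\begin{itemize}
\item Every market with at most $k$ uncertain agents and spread at most $H$ has a DSIC, IR mechanism that is budget-balanced in expectation and has efficiency at least $1/\Gamma_k(H)$.
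\item For every $\epsilon>0$, there is such a market in which every such mechanism has efficiency at most $1/\Gamma_k(H)+\epsilon$.
\end{itemize}
\end{theorem}

In the hard markets of both theorems, all users have the same known valuation, there are $k$ nodes with additive costs, and a non-empty valid allocation runs one transaction on all $k$ nodes. For any $\delta>0$, all possible costs of single transactions can be taken within a factor $1+\delta$ of each other. Sections~\ref{sec:desc} and~\ref{sec:analysis} prove the second bullet of each theorem, and Section~\ref{sec:reserve} proves the first.

\section{The Hard Market: Description}\label{sec:desc}

\paragraph{Parameters.}
Fix an integer $L\ge1$. A \emph{word} is a string over $[k]$ of length at most $L$. Words form a tree whose root is the empty word $\varnothing$, and the children of a word $x$ with $|x|<L$ are the words $xi$ for $i\in[k]$. The construction takes as input
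\begin{itemize}
\item welfare levels $s_0>s_1>\dots>s_L=1$, and
\item a positive weight $p(x)$ for every word $x$.
\end{itemize}
Each word $x$ will correspond to an event with probability proportional to $p(x)$, on which the optimal welfare is $s_{|x|}$. For $1\le l\le L$, let
\[
\eta_l:=\frac{s_{l-1}-s_l}{s_l}.
\]
Set $M_L:=1$. For $l=L-1,\dots,0$ in turn, choose an integer $M_l\ge2$ so large that
\begin{equation}\label{eq:xi}
\xi(xi):=\frac{p(xi)}{p(x)}\cdot\frac{M_{l+1}^k}{M_l-1}\le1
\qquad\text{whenever }|x|=l,\ i\in[k].
\end{equation}
Finally, define \emph{veto costs} $K_0>\dots>K_{L-1}$ by
\begin{equation}\label{eq:veto}
K_{L-1}:=2s_0,\qquad K_{l-1}:=s_0+\left(1+\frac1{\eta_{l+1}}\right)K_l\quad(1\le l\le L-1).
\end{equation}

\paragraph{Information Structure.}
The nodes are $1,\dots,k$. They privately hold the following mutually independent random variables.
\begin{itemize}
\item For each level $l\in\{0,\dots,L\}$, node $j$ holds a \emph{digit} $d_{l,j}$, uniform in $[M_l]$. We write $d_l=(d_{l,1},\dots,d_{l,k})$.
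\item For each word $x$ with last letter $j$, node $j$ holds a \emph{key} $\kappa(x)$. With probability $\xi(x)$ the key is uniform in $[M_{|x|}]^k$. Otherwise it is a null symbol $\bot$.
\end{itemize}
The root has the fixed key $\kappa(\varnothing):=(1,\dots,1)$. A node's cost function will depend only on its own variables, so types are independent. We let $\bt$ stand for a realization of all the variables as well as for the resulting type profile.

\paragraph{Transactions and Validity.}
There is one transaction for each tuple
\[
t=(i_1,\dots,i_L;\ g_1,\dots,g_L),\qquad i_l\in[k],\quad g_l\in[M_l]^k.
\]
We set $g_0:=(1,\dots,1)$. One can read $t$ as a path down the tree, together with a guess $g_l$ of the digits at each level. Every transaction has the known valuation $s_0$. A valid allocation is either empty or assigns a single transaction $t$ to all $k$ nodes. In the latter case we write its welfare as $\W(t\mid\bt)$.

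\paragraph{Costs.}
To find its cost $c_j(t)$, node $j$ starts a counter at zero and goes through stages $l=0,\dots,L-1$. It \emph{matches} at stage $l$ if $g_{l,j}=d_{l,j}$. The rules for stage $l$ are as follows.
\begin{enumerate}
\item If $j\ne i_{l+1}$, then $j$ continues if it matches. Otherwise it \emph{vetoes}, meaning that it stops with cost $K_l$.
\item If $j=i_{l+1}$ and $j$ matches, then it stops, with cost equal to its counter.
\item If $j=i_{l+1}$ and $j$ does not match, then it compares $g_{l+1}$ with its key $\kappa(i_1\cdots i_{l+1})$. If they are equal, it adds $s_l-s_{l+1}$ to its counter and continues. Otherwise it vetoes, with cost $K_l$.
\end{enumerate}
If the node never stops, its cost is its final counter. Costs of bundles are additive.

Counters never decrease and never exceed $s_0$. We will use the following consequence several times:
\begin{equation}\label{eq:range}
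\begin{minipage}{0.85\textwidth}
\emph{If a node enters stage $l$ with counter $C$, then its cost lies in $[C,K_l]$.}
\end{minipage}
\end{equation}

\paragraph{Nearly Exact Knowledge.}
Add a constant $Z$ to every $c_j(t)$ and $kZ$ to every valuation. This changes neither the welfare of a valid allocation nor the difference between two cost functions of the same node. Our bounds depend on the market only through these quantities. For $Z\ge K_0/\delta$, all costs of single transactions lie in $[Z,(1+\delta)Z]$. We take $Z=0$ from now on.

\section{The Hard Market: Analysis}\label{sec:analysis}

\subsection{Optimal Welfare}

Each profile $\bt$ determines a \emph{walk} from the root. On reaching a word $x$ of length $l$, the walk examines the set
\[
D(x):=\{j\in[k]:\ d_{l,j}\ne\kappa(x)_j\}.
\]
If $D(x)=\emptyset$, the walk \emph{ends at} $x$. If $D(x)=\{i\}$ and $\kappa(xi)\ne\bot$, it moves to $xi$. In all other cases it \emph{dies}. Since $M_L=1$, a walk that reaches level $L$ ends there. Let $E_x$ be the event that the walk ends at $x$. These events are disjoint.

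We say that a transaction $t$ \emph{follows $\bt$ to level $l$} if the walk reaches $i_1\cdots i_l$ and $g_h=\kappa(i_1\cdots i_h)$ for all $h\le l$. Every transaction follows $\bt$ to level $0$.

\begin{claim}\label{claim:follow}
Suppose that $t$ follows $\bt$ to level $l$, and let $x=i_1\cdots i_l$.
\begin{itemize}
\item No node stops in stages $0,\dots,l-1$. After these stages the counters sum to $s_0-s_l$.
\item If $D(x)\ne\emptyset$ and $t$ does not follow $\bt$ to level $l+1$, then some node in $D(x)$ vetoes at stage $l$.
\end{itemize}
\end{claim}
\begin{proof}
At a stage $h<l$, the only node that does not match is $i_{h+1}$, and its key equals $g_{h+1}$. All nodes therefore continue, and one counter grows by $s_h-s_{h+1}$. This gives the first bullet.

For the second, the nodes that do not match at stage $l$ are exactly those in $D(x)$. If one of them differs from $i_{l+1}$, it vetoes by rule~1. Otherwise $D(x)=\{i_{l+1}\}$. Then $\kappa(xi_{l+1})\ne g_{l+1}$, since $t$ does not follow $\bt$ to level $l+1$. So node $i_{l+1}$ vetoes by rule~3.
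\end{proof}

\begin{lemma}\label{lem:opt}
We have $\OPT(\bt)=s_{|x|}$ on $E_x$, and $\OPT(\bt)=0$ if the walk dies. In particular, the market has spread at most $s_0$.
\end{lemma}
\begin{proof}
A vetoed transaction has negative welfare. If the walk dies, apply Claim~\ref{claim:follow} to any transaction at the last level to which it follows $\bt$. This shows that every transaction is vetoed.

Now let $\bt\in E_x$ and $l=|x|$. By the same argument, a transaction that does not follow $\bt$ to level $l$ is vetoed. A transaction that does has total cost at least $s_0-s_l$, by Claim~\ref{claim:follow} and~\eqref{eq:range}. Hence $\OPT(\bt)\le s_l$.

For equality, take the transaction that follows $\bt$ to level $l$ and has $i_h=1$ and $g_h=d_h$ for all $h>l$. If $l<L$, node $1$ stops at stage $l$ by rule~2, and the other nodes match in every remaining stage. So nothing is added to any counter after stage $l-1$, and nobody vetoes. The same is trivially true if $l=L$. The total cost is $s_0-s_l$.
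\end{proof}

The next lemma shows that, in distribution, the events of a word and of its child differ only in the type of one node.

\begin{lemma}\label{lem:couple}
There is a constant $\zeta>0$ such that $\Pr[E_x]=\zeta p(x)$ for all words $x$. Moreover, for $|x|=l<L$ and $i\in[k]$, the conditional distributions given $E_x$ and given $E_{xi}$ can be coupled to agree on all variables other than $d_{l,i}$ and $\kappa(xi)$.
\end{lemma}
\begin{proof}
Let $Y$ collect all variables other than these two. Let $F$ be the event that the walk reaches $x$ and $d_{l,j}=\kappa(x)_j$ for all $j\ne i$. This event is determined by $Y$, and
\[
E_x=F\cap\{d_{l,i}=\kappa(x)_i\},\qquad
E_{xi}=F\cap\{d_{l,i}\ne\kappa(x)_i\}\cap\{\kappa(xi)=d_{l+1}\}.
\]
For every value of $Y$ in $F$, we therefore have
\[
\Pr[E_x\mid Y]=\frac1{M_l},\qquad
\Pr[E_{xi}\mid Y]=\frac{M_l-1}{M_l}\cdot\frac{\xi(xi)}{M_{l+1}^k}.
\]
Neither number depends on that value. So $Y$ has the same conditional distribution given either event, which yields the coupling. By~\eqref{eq:xi}, the second number divided by the first is $p(xi)/p(x)$. The first statement follows by induction on $|x|$.
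\end{proof}

\subsection{Incentive Compatibility}

Both variables that change in Lemma~\ref{lem:couple} belong to node $i$. That node can thus turn a profile in $E_x$ into one in $E_{xi}$ by misreporting. The misreport uses the key $\kappa(xi)=d_{l+1}$, which depends on the other nodes' digits. A dominant-strategy mechanism must nevertheless deter it at every profile.

Fix a DSIC, IR mechanism, and define
\[
\bar W(x):=\E[W(\bt)\mid E_x],\qquad
\bar U_i(x):=\E[U_i(\bt)\mid E_x],\qquad
\bar U(x):=\sum_{i=1}^k\bar U_i(x).
\]

\begin{lemma}\label{lem:rent}
For every word $x$ with $|x|=l<L$ and every node $i$,
\[
\bar U_i(x)\ge\bar U_i(xi)+\eta_{l+1}\bar W(xi).
\]
\end{lemma}
\begin{proof}
Let $\bt'\in E_x$ and $\bt\in E_{xi}$ be coupled as in Lemma~\ref{lem:couple}, and let $c_i'$ and $c_i$ be the corresponding cost functions of node $i$. We first show that
\begin{equation}\label{eq:key}
c_i(t)-c_i'(t)\ge\eta_{l+1}\,\W(t\mid\bt)\qquad\text{for every transaction }t.
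\end{equation}
Stages $0,\dots,l-1$ use neither $d_{l,i}$ nor $\kappa(xi)$, so they run identically under the two profiles. There are three cases.

\begin{case*}[$t$ follows $\bt$ to level $l+1$]
Here $i_{l+1}=i$, and node $i$ enters stage $l$ with some counter $C$. Under $\bt'$ it matches and stops, so $c'_i(t)=C$. Under $\bt$ it increases its counter, so $c_i(t)\ge C+s_l-s_{l+1}$. The left side of~\eqref{eq:key} is therefore at least $\eta_{l+1}s_{l+1}$, and $\W(t\mid\bt)\le s_{l+1}$ by Lemma~\ref{lem:opt}.
\end{case*}

\begin{case*}[$t$ follows $\bt$ to level $l$, but not to level $l+1$]
Under $\bt$ we have $D(x)=\{i\}$, so Claim~\ref{claim:follow} gives $c_i(t)=K_l$. By~\eqref{eq:range}, $c_i'(t)\le K_l$. The left side of~\eqref{eq:key} is non-negative and the right side is negative.
\end{case*}

\begin{case*}[$t$ does not follow $\bt$ to level $l$]
Then $l\ge1$, and by Claim~\ref{claim:follow} some node vetoes before stage $l$. By~\eqref{eq:veto},
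\[
\eta_{l+1}\W(t\mid\bt)\le\eta_{l+1}(s_0-K_{l-1})\le-K_l.
\]
If node $i$ stops before stage $l$, then $c_i(t)=c_i'(t)$. Otherwise $c_i(t)-c_i'(t)\ge-K_l$ by~\eqref{eq:range}. In either event~\eqref{eq:key} holds.
\end{case*}

Suppose now that the true profile is $\bt'$ and node $i$ reports $c_i$. The mechanism uses its lottery for $\bt$. The node's expected utility is $U_i(\bt)$ plus the expectation of $c_i(t)-c_i'(t)$ over the selected transaction, where the empty allocation contributes zero. DSIC and~\eqref{eq:key} give
\[
U_i(\bt')\ge U_i(\bt)+\eta_{l+1}W(\bt).
\]
Averaging over the coupling proves the lemma.
\end{proof}

\subsection{Individual Rationality}

We now add up these inequalities with suitable weights. Fix $\beta\in(0,1]$. Define $m(\varnothing):=1$ and, for a non-empty word $z$ with last letter $i$,
\begin{equation}\label{eq:m}
m(z):=\beta\,\eta_{|z|}\sum_{\substack{x:\ z=xi^h\\ \text{for some }h\ge1}}m(x).
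\end{equation}
Here $i^h$ is the letter $i$ repeated $h$ times. These weights are positive and do not depend on $p$.

Let $G_l:=\sum_{|x|\le l}m(x)$. Each pair $(x,i)$ with $|x|<l$ contributes to~\eqref{eq:m} for exactly one word $z$ of length $l$. Consequently, for $1\le l\le L$,
\begin{equation}\label{eq:levels}
\sum_{|z|=l}m(z)=k\beta\eta_l\,G_{l-1},\qquad G_l=\prod_{h=1}^l(1+k\beta\eta_h).
\end{equation}

\begin{lemma}\label{lem:sum}
For every choice of $p$, every DSIC, IR mechanism satisfies
\[
\sum_{z\ne\varnothing}m(z)\bar W(z)\le\beta\sum_{|x|<L}m(x)\bar U(x).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:rent} along the path $x,xi,xi^2,\dots$, and use IR at level $L$. This gives
\[
\bar U_i(x)\ge\sum_{h=1}^{L-|x|}\eta_{|x|+h}\bar W(xi^h).
\]
Multiply by $\beta m(x)$ and sum over all $i$ and all $x$ with $|x|<L$. By~\eqref{eq:m}, the resulting coefficient of $\bar W(z)$ is exactly $m(z)$.
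\end{proof}

\subsection{Budget-Balance}

We begin with balance in expectation, for which we take $p=m$. Welfare is non-positive outside the events $E_x$, and $\bar W(\varnothing)\le s_0$. Lemmas~\ref{lem:couple} and~\ref{lem:sum}, together with IR, give
\begin{equation}\label{eq:master}
\E[W]\le\zeta\sum_xm(x)\bar W(x)
\le\zeta s_0+\beta\zeta\sum_{|x|<L}m(x)\bar U(x)
\le\zeta s_0+\beta\,\E\Big[\sum_{i=1}^kU_i\Big].
\end{equation}
No budget constraint has been used so far. If the expected margin is non-negative, then IR for users implies $\E[\sum_iU_i]\le\E[W]$. For $\beta<1$ we obtain
\begin{equation}\label{eq:cap}
\E[W]\le\frac{\zeta s_0}{1-\beta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exp}, second bullet]
Since $\Gamma_k(1)=1$, we may assume $H>1$. Fix $\beta\in(0,1)$, and take $s_l=H^{1-l/L}$ and $p=m$. Every $\eta_l$ equals $\eta:=H^{1/L}-1$. By Lemma~\ref{lem:opt} and~\eqref{eq:levels},
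\[
\frac{\E[\OPT]}{\zeta H}=1+k\beta\sum_{l=1}^L\eta\,\frac{(1+k\beta\eta)^{l-1}}{(1+\eta)^l}.
\]
Put $\Delta=(\ln H)/L$ and let $L\to\infty$. The $l$th summand is $\Delta e^{(k\beta-1)l\Delta}(1+O(\Delta))$, uniformly in $l$. The sum therefore tends to
\[
\int_0^{\ln H}e^{(k\beta-1)r}\,dr=\int_1^Hy^{k\beta-2}\,dy.
\]
The bound on efficiency given by~\eqref{eq:cap} thus tends to the reciprocal of the expression maximized in~\eqref{eq:gamma}. That expression is continuous in $\beta$, so its supremum over $(0,1)$ is $\Gamma_k(H)$.
\end{proof}

Under pointwise balance, the budget constraint applies on each $E_x$, however unlikely that event is. We can therefore move almost all of the weight to the leaves.

\begin{proof}[Proof of Theorem~\ref{thm:point}, second bullet]
We may assume $H>\tau$, since otherwise $\rho=1$. Take $L\ge2$, $\beta=1$ and
\[
s_l=H(\tau/H)^{l/(L-1)}\quad(0\le l\le L-1),\qquad s_L=1.
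\]
For a small $\omega>0$, let $p(x)=\omega m(x)$ when $|x|<L$, and let $p(x)=m(x)$ when $|x|=L$.

Pointwise balance and IR for users give $\bar U(x)\le\bar W(x)$ for all $x$. Substitute this into Lemma~\ref{lem:sum} and cancel the terms with $0<|x|<L$. What remains is
\[
\sum_{|z|=L}m(z)\bar W(z)\le\bar W(\varnothing)\le H.
\]
Hence $\E[W]\le\zeta H(1+\omega G_{L-1})$.

On the other hand, $k\eta_L=k(\tau-1)=\tau$. By~\eqref{eq:levels}, the leaves alone contribute $\zeta\tau G_{L-1}$ to $\E[\OPT]$. The efficiency is therefore at most
\[
\frac H\tau\left(\frac1{G_{L-1}}+\omega\right),
\qquad\text{where}\quad
G_{L-1}=\Big(1+k\big((H/\tau)^{1/(L-1)}-1\big)\Big)^{L-1}.
\]
As $L\to\infty$, $G_{L-1}$ tends to $(H/\tau)^k$. Letting $\omega\to0$ as well gives the bound $(\tau/H)^{k-1}$.
\end{proof}

\section{The Reserve Mechanism: Description and Analysis}\label{sec:reserve}

We return to an arbitrary market with at most $k$ uncertain agents and spread at most $H$. Nothing in this section uses independence.

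\paragraph{The Mechanism.}
Let $q:[0,\infty)\to[0,1]$ be non-decreasing and zero on $[0,1)$, and put $Q(s):=\int_0^sq(y)\,dy$. One can think of $q$ as the distribution function of a random reserve. Given reports $\bt$, the mechanism computes $S=\OPT(\bt)$ and an optimal allocation $\alpha^*$. With probability $q(S)$ it selects $\alpha^*$. Otherwise it outputs the empty routing.

\paragraph{Payments.}
For an uncertain node $a$, let $S_a:=0$. For an uncertain user $a$, let $S_a$ be the optimal welfare when $v_a$ is replaced by zero. In both cases $S_a\le S$, and $S_a$ does not depend on the report of $a$. When $\alpha^*$ is selected, payments are set so that, according to the reports, each known agent has utility zero and each uncertain agent $a$ has utility
\[
\frac{Q(S)-Q(S_a)}{q(S)}.
\]

\subsection{Individual Rationality and Incentive Compatibility}

The following lemma is the usual argument for Groves mechanisms.

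\begin{lemma}\label{lem:groves}
The reserve mechanism has non-negative payments and is DSIC and IR. Whenever it selects $\alpha^*$, its margin is at least $S-kQ(S)/q(S)$.
\end{lemma}
\begin{proof}
The prescribed utilities lie in $[0,Q(S)/q(S)]$. This gives IR, the bound on the margin, and non-negative payments to nodes. For an uncertain user $a$,
\[
Q(S)-Q(S_a)\le q(S)(S-S_a)\le q(S)\,v_a\mathbf 1[\alpha^*(a)\ne\emptyset],
\]
so its payment is non-negative too.

Let the true profile be $\bt$, and suppose that a misreport by an uncertain agent $a$ leads to the reported optimum $S'$ and the allocation $\alpha'$. The expected utility of $a$ is
\begin{align*}
Q(S')-Q(S_a)+q(S')\big(\W(\alpha'\mid\bt)-S'\big)
&\le Q(S')-Q(S_a)+q(S')(S-S')\\
&\le Q(S)-Q(S_a).
\end{align*}
The last step holds because $q$ is non-decreasing, and the last expression is the expected utility of an honest report. The formula also covers $q(S')=0$, since then $Q(S')=Q(S_a)=0$.
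\end{proof}

\subsection{Budget-Balance and Efficiency}

If $q=1$ on $[1,\infty)$, the mechanism is fully efficient, and its margin is at least $S-k(S-1)$ whenever $S\ge1$. This is non-negative if $k=1$, or if $k\ge2$ and $H\le\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:point}, first bullet]
It remains to treat $H>\tau$. For $1\le s\le H$, let
\[
q(s)=\left(\frac{\max\{s,\tau\}}H\right)^{k-1},
\]
and let $q(s)=1$ for $s>H$. For $1\le s\le\tau$ we have $kQ(s)=k(s-1)\rho\le s\rho=sq(s)$, with equality at $s=\tau$. For $\tau\le s\le H$,
\[
kQ(s)=\frac{\tau^k}{H^{k-1}}+\frac{s^k-\tau^k}{H^{k-1}}=sq(s).
\]
By Lemma~\ref{lem:groves}, every output has non-negative margin. Moreover, $W(\bt)=q(S)S\ge\rho S$ at every profile.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}, first bullet]
Regard $S=\OPT(\bt)$ as a random variable. For a reserve $r\in[1,\infty]$, define
\[
J(r):=\E\big[S\,\mathbf 1[S\ge r]\big],\qquad I(r):=\E[(S-r)_+].
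\]
Let $R$ be a random reserve and set $q(s)=\Pr[R\le s]$, so that $Q(s)=\E[(s-R)_+]$. The expected welfare is $\E[J(R)]$. By Lemma~\ref{lem:groves}, the expected margin is at least $\E[J(R)-kI(R)]$.

Restrict $R$ to the finite set consisting of $\infty$ and the positive values of $S$. Let $X$ be the maximum of $\E[J(R)]$ subject to $\E[J(R)-kI(R)]\ge0$. This is a finite linear program, and $R=\infty$ is feasible. It suffices to show that $\E[S]\le\Gamma_k(H)X$.

By duality, there is a $\lambda\ge0$ such that
\[
J(r)+\lambda\big(J(r)-kI(r)\big)\le X
\]
for every $r$ in the finite set. The inequality extends to every $r\in[1,H]$, because rounding $r$ up to the next point of the set preserves $J$ and does not increase $I$. With $\beta=\lambda/(1+\lambda)$ it reads
\begin{equation}\label{eq:dual}
J(r)-k\beta I(r)\le(1-\beta)X\qquad(1\le r\le H).
\end{equation}
The function $I$ is continuous and piecewise linear, with $I(H)=0$. Away from its breakpoints, $J(r)=I(r)-rI'(r)$. Therefore
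\[
-\frac{d}{dr}\Big(r^{k\beta-1}I(r)\Big)=r^{k\beta-2}\big(J(r)-k\beta I(r)\big)\le(1-\beta)X\,r^{k\beta-2}.
\]
Integrating gives $I(1)\le(1-\beta)X\int_1^Hr^{k\beta-2}\,dr$. Since $S\in\{0\}\cup[1,H]$, we have $\E[S]=J(1)$. Using~\eqref{eq:dual} at $r=1$, we conclude that
\[
\E[S]\le(1-\beta)X+k\beta I(1)\le\Gamma_k(H)X.\qedhere
\]
\end{proof}

It remains to verify the properties of $\Gamma_k$ quoted in the introduction.

\begin{lemma}
Fix $k\ge2$. Then $\Gamma_k(H)=1$ if and only if $H\le\tau$. As $H\to\infty$,
\[
\Gamma_k(H)=(1+o(1))\,\frac{H^{k-1}}{e(k-1)\ln H}.
\]
\end{lemma}
\begin{proof}
Let $f(\beta)$ be the expression maximized in~\eqref{eq:gamma}. We have $f(0)=1$ and $f'(0)=k(1-1/H)-1$, which is positive when $H>\tau$. When $H\le\tau$, full efficiency is attainable, so the second bullet of Theorem~\ref{thm:exp} forces $\Gamma_k(H)\le1$.

For the asymptotics, fix $0<\delta<1-1/k$. If $\beta\le1-\delta$, then
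\[
f(\beta)\le1+kH^{k-1-k\delta}\ln H=o(H^{k-1}/\ln H).
\]
If $\beta\ge1-\delta$, then
\[
f(\beta)=\frac{k\beta}{k\beta-1}(1-\beta)H^{k\beta-1}+O(1),
\]
where the constant depends only on $k$ and $\delta$. For large $H$, the function $(1-\beta)H^{k\beta-1}$ is maximized at $1-\beta=1/(k\ln H)$, with value $H^{k-1}/(ek\ln H)$. On this range of $\beta$, the leading fraction tends uniformly to $k/(k-1)$ as $\delta\to0$.
\end{proof}

\section{Practical Considerations and Future Work}

\paragraph{Rare Trade and Pooled Budgets.}
The hard markets have positive optimal welfare only with small probability. The loss persists, however, when a broker serves many groups of nodes from one budget, so that the total optimal welfare is concentrated.

\begin{corollary}
Take any number of independent copies of the hard market of Theorem~\ref{thm:exp}, on disjoint sets of agents. Call an allocation valid if it is a union of valid allocations of the copies. Every DSIC, IR mechanism for the combined market that is budget-balanced in expectation has efficiency at most $1/\Gamma_k(H)+\epsilon$.
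\end{corollary}
\begin{proof}
Fixing the types in all other copies induces a DSIC, IR mechanism on a given copy. Inequality~\eqref{eq:master} applies to this mechanism, because it does not use budget-balance. Average over the fixed types and sum over the copies. The pooled budget constraint then gives~\eqref{eq:cap} with its right side multiplied by the number of copies. The expected optimum is multiplied by the same number.
\end{proof}

\paragraph{Market Size.}
The exact bounds use a very large number of transactions. Coarser levels give a bound in terms of this number.

\begin{corollary}
As $n\to\infty$, there are markets with two uncertain nodes and at most $n$ transactions in which every DSIC, IR mechanism that is budget-balanced in expectation has efficiency at most $(\log n)^{-1+o(1)}$.
\end{corollary}
\begin{proof}
Take $k=2$, $L\ge2$, $s_l=(L+1)^{L-l}$, $\beta=1-1/L$ and $p=m$. Then $\beta\eta_l=L-1$ for all $l$. By~\eqref{eq:levels}, the leaves have total weight at least $(2L-2)^L$. So~\eqref{eq:cap} bounds the efficiency by
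\[
\frac{L(L+1)^L}{(2L-2)^L}=O(L2^{-L}).
\]
By~\eqref{eq:m}, the ratio $m(xi)/m(x)$ is $L$ if $x$ ends in $i$, and $L-1$ otherwise. We can therefore use $M_l=LM_{l+1}^2+1$ in~\eqref{eq:xi}. Then $(L+1)M_l\le((L+1)M_{l+1})^2$, which gives $M_l\le(L+1)^{2^{L-l}}$. There are $2^L\prod_{l=1}^LM_l^2$ transactions, and the binary logarithm of this number is at most $L+2^{L+1}\log_2(L+1)$. Choose the largest $L$ for which this bound is at most $\log_2n$.
\end{proof}

We do not know the correct dependence on $n$.

\paragraph{Replication and Bilateral Trade.}
Transactions that need several nodes are what make uncertain costs harmful here. Suppose instead that valuations are known, each transaction runs on at most one node, and dropping a node's bundle preserves validity. Each node's marginal contribution is then at most the welfare of its own bundle, so the standard VCG mechanism is efficient and runs no deficit.

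Two uncertain parties on opposite sides of a trade cause the same difficulty as replication. For $k=2$, regard the transactions as goods, at most one of which is traded. Let node $2$ be the seller, and let node $1$ be a buyer who values good $t$ at $v_t-c_1(t)$. These values are non-negative once $Z\ge K_0$. Section~\ref{sec:analysis} never uses the signs of payments, so its bounds apply to this market. Thus DSIC, IR mechanisms with no expected deficit guarantee only a $(1+o(1))\,e\ln H/H$ fraction of the gains from trade between one buyer and one seller with independent multi-dimensional types and spread at most $H$.

\paragraph{Ways Around the Bounds.}
Our results are worst-case statements, and the reserve mechanism serves only to show that they are tight. It assumes that an optimal allocation can be computed, and we do not address how to elicit a good reserve from brokers. The impossibility proofs use dominant strategies, ex post participation, and rich correlation among one node's costs for different transactions. A version of Resonance for imperfectly informed brokers could relax the incentive requirements, as~\cite{BCWWX} suggests, or restrict the cost functions. We leave open whether costs that are linear in a few resources admit a dominant-strategy guarantee independent of $H$ when the budget balances in expectation.

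\begin{thebibliography}{99}

\bibitem{BNS}
Moshe Babaioff, Noam Nisan, and Ariel Shaulker.
\newblock The power and limits of money burning in bilateral trade.
\newblock arXiv:2611.05505, 2026.

\bibitem{resonance}
Maryam Bahrani and Naveen Durvasula.
\newblock Resonance: Transaction fees for heterogeneous computation.
\newblock arXiv:2411.11789, 2024.

\bibitem{BLWZ}
Xiaohui Bei, Bo Li, Wenhao Wu, and Shengwei Zhou.
\newblock Second-best gains from trade in matching markets.
\newblock arXiv:2609.18724, 2026.

\bibitem{BCWWX}
Dirk Bergemann, Yang Cai, Kangning Wang, Jinzhao Wu, and Renzhe Xu.
\newblock Second-best trade is half efficient in multidimensional markets.
\newblock arXiv:2611.14489, 2026.

\bibitem{BD}
Liad Blumrosen and Shahar Dobzinski.
\newblock (Almost) efficient mechanisms for bilateral trading.
\newblock {\em Games and Economic Behavior}, 130:369--383, 2021.

\bibitem{CDW}
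Yang Cai, Nikhil R. Devanur, and S. Matthew Weinberg.
\newblock A duality based unified approach to Bayesian mechanism design.
\newblock In {\em ACM Symposium on Theory of Computing (STOC)}, 2016.

\bibitem{DMSW}
Yuan Deng, Jieming Mao, Balasubramanian Sivan, and Kangning Wang.
\newblock Approximately efficient bilateral trade.
\newblock In {\em ACM Symposium on Theory of Computing (STOC)}, 2022.

\bibitem{DS}
Shahar Dobzinski and Ariel Shaulker.
\newblock Bilateral trade with correlated values.
\newblock In {\em ACM Symposium on Theory of Computing (STOC)}, 2024.

\bibitem{GGKMS}
Alex Gershkov, Jacob K. Goeree, Alexey Kushnir, Benny Moldovanu, and Xianwen Shi.
\newblock On the equivalence of Bayesian and dominant strategy implementation.
\newblock {\em Econometrica}, 81(1):197--220, 2013.

\bibitem{Groves}
Theodore Groves.
\newblock Incentives in teams.
\newblock {\em Econometrica}, 41(4):617--631, 1973.

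\bibitem{HR}
Kathleen M. Hagerty and William P. Rogerson.
\newblock Robust trading mechanisms.
\newblock {\em Journal of Economic Theory}, 42(1):94--107, 1987.

\bibitem{LQRW}
Zhengyang Liu, Ying Qin, Zeyu Ren, and Zihe Wang.
\newblock Second-best bilateral trade is $1/2$ efficient.
\newblock arXiv:2606.03849, 2026.

\bibitem{LQW}
Zhengyang Liu, Ying Qin, and Zihe Wang.
\newblock From bilateral trade to matching markets: Sharp gains from trade.
\newblock arXiv:2609.30702, 2026.

\bibitem{MP}
George J. Mailath and Andrew Postlewaite.
\newblock Asymmetric information bargaining problems with many agents.
\newblock {\em Review of Economic Studies}, 57(3):351--367, 1990.

\bibitem{MS}
Roger B. Myerson and Mark A. Satterthwaite.
\newblock Efficient mechanisms for bilateral trading.
\newblock {\em Journal of Economic Theory}, 29(2):265--281, 1983.

\bibitem{Yao}
Andrew Chi-Chih Yao.
\newblock Dominant-strategy versus Bayesian multi-item auctions: Maximum revenue determination and comparison.
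\newblock In {\em ACM Conference on Economics and Computation (EC)}, 2017.

\end{thebibliography}

\end{document}
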